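\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\fh}{\widehat f}
\newcommand{\xs}{x^{\star}}
\newcommand{\SC}{S_{\mathrm{C}}}
\newcommand{\SNC}{S_{\mathrm{NC}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A short proof of the sample complexity bounds\\ for the Piyavskii--Shubert algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouttier, Cesari, Ducoffe, and Gerchinovitz showed that the Piyavskii--Shubert algorithm certifies a given accuracy within a number of evaluations equal to a sum of packing numbers. This sum is comparable to an integral, which answers a 1991 question of Hansen, Jaumard, and Lu. We give simpler proofs of both statements, under the same assumptions. The packing bound follows from one inequality, which uses no regularity of the proxy function. The comparison with the integral reduces to a geometric series, and its constant drops from $\frac{15}{8}\cdot16^d$ to $4\cdot5^d$. The same series shows that the bound is optimal.
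\end{abstract}

\section{Introduction}

Let $\cX\subset\R^d$ be a compact set with more than one point, and let $f\colon\cX\to\R$ be a function that a learner can only evaluate one point at a time. We are interested in how many evaluations the algorithm of Piyavskii \cite{Piy} and Shubert \cite{Shu} spends before it can guarantee that it has maximized $f$ to within $\e$. Bouttier et al.\ \cite{BCDG} answered this question in every dimension. The purpose of this paper is to simplify their proof.

\subsection{Setting: optimization with error certificates}

The learner is given $\cX$, a norm $\|\cdot\|$, and a number $L>0$. We work throughout under the assumption of \cite{BCDG}, which does not require $f$ to be continuous.

\begin{assumption}[Lipschitzness around a maximizer]\label{a:lip}
There is a maximizer $\xs$ of $f$ such that $f(x)+L\|x-\xs\|\ge f(\xs)$ for every $x\in\cX$.
\end{assumption}

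\paragraph{Protocol.}
In round $n$, a deterministic algorithm evaluates $f$ at a point $x_n\in\cX$ chosen from its past observations. It then announces a recommendation $\xs_n\in\cX$ and a certificate $\xi_n$. The algorithm is \emph{certified} if $f(\xs)-f(\xs_n)\le\xi_n$ for all $n$ and all $f$ satisfying Assumption~\ref{a:lip}.

\paragraph{The result to be proved.}
The main theorem of \cite{BCDG}, their Theorem~3.6, states that the Piyavskii--Shubert algorithm has $\xi_n\le\e$ once $n\ge\SC(f,\e)$, where $\SC(f,\e)$ is the sum of packing numbers in \eqref{e:S} below. Their Theorem~3.11, which refines a result of Bachoc et al.\ \cite{BCG}, shows that this sum has the order of $\int_\cX(f(\xs)-f(x)+\e)^{-d}\,\mathrm dx$ when $f$ is Lipschitz and $\cX$ is regular. Together, the two theorems extend the one-dimensional bound of Hansen et al.\ \cite{HJL} to all $d$.

\subsection{Outline and contributions}

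Section~\ref{s:algo} defines the algorithm. All the proofs that follow are self-contained.

\begin{itemize}
\item Sections~\ref{s:lemmas} and~\ref{s:upper} prove the packing bound and its non-certified version \cite[Theorems~3.5 and~3.6]{BCDG}, with unchanged statements. The original proof shows that the proxy function is Lipschitz, bounds it at past queries, derives two spacing lemmas, and concludes with a stopping time. We replace these steps by one chain of inequalities, read off from the definition of the proxy. The final count over layers is that of \cite{BCDG}.

\item Section~\ref{s:integral} proves the integral representation \cite[Theorems~3.11 and~B.1]{BCDG} with smaller constants. The larger saving is here. The earlier proofs track the neighboring layers that a thickened layer can meet, and then undo the overlaps through a case analysis \cite[Proposition~3.9 and Lemma~3.10]{BCDG}. We allow all scales to overlap, because their weights at any given point form a geometric series.

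\item Sections~\ref{s:opt} and~\ref{s:robust} are complements, not needed for the above. They apply the same two tools to the matching lower bound and to perturbed evaluations.
\end{itemize}
Section~\ref{s:related} discusses earlier work and the origin of the ideas we use.

\subsection{Recurring notation}

We write $[n]=\{1,\dots,n\}$, $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $v$ for the volume of $B(0,1)$. An \emph{$r$-packing} of a bounded set $A$ is a subset of $A$ whose points are at pairwise distances greater than $r$. The largest size of an $r$-packing is denoted by $\cN(A,r)$.

Let $\Delta(x):=f(\xs)-f(x)$ and $\e_0:=L\diam(\cX)$, so that $0\le\Delta\le\e_0$. Fix $\e\in(0,\e_0)$ and put $m:=\lceil\log_2(\e_0/\e)\rceil$. The scales are $\e_k:=\e_02^{-k}$ for $k<m$, and $\e_m:=\e_{m+1}:=\e$. The domain is partitioned into the \emph{layers}
\[
A_k:=\{x\in\cX:\e_k<\Delta(x)\le\e_{k-1}\}\quad(k\in[m]),
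\qquad
A_{m+1}:=\{x\in\cX:\Delta(x)\le\e\}.
\]
With $N_k:=\cN(A_k,\e_k/L)$, the two complexity measures of \cite{BCDG} are
\begin{equation}\label{e:S}
\SNC(f,\e):=\sum_{k=1}^{m}N_k,
\qquad
\SC(f,\e):=\sum_{k=1}^{m+1}N_k .
\end{equation}
For each $k$ we fix an $(\e_k/L)$-packing $P_k$ of $A_k$ with $N_k$ points. Finally, let $w:=\max\{\Delta,\e\}$. Since $\e\le\e_k<\e_{k-1}\le2\e_k$ for $k\in[m]$, we have
\begin{equation}\label{e:w}
\e_k\le w\le2\e_k\quad\text{on }A_k,\qquad k\in[m+1].
\end{equation}

\section{The Piyavskii--Shubert algorithm}\label{s:algo}

The algorithm starts from any $x_1\in\cX$. After $n$ evaluations, it forms the proxy function
\[
\fh_n(x):=\min_{i\in[n]}\bigl\{f(x_i)+L\|x_i-x\|\bigr\},\qquad x\in\cX,
\]
and, breaking ties arbitrarily, sets
\[
\xs_n\in\argmax_{x\in\{x_1,\dots,x_n\}}f(x),
\qquad
\xi_n:=\max\fh_n-f(\xs_n),
\qquad
x_{n+1}\in\argmax_{x\in\cX}\fh_n(x).
\]
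Thus $n$ evaluations produce $n+1$ points. We will count all of them.

\section{Error bounds}

We first prove two lemmas (Section~\ref{s:lemmas}). The first gives the upper bounds (Section~\ref{s:upper}). The second gives optimality (Section~\ref{s:opt}) and the integral representation (Section~\ref{s:integral}).

\subsection{Two lemmas}\label{s:lemmas}

The next lemma contains everything we need to know about the algorithm.

\begin{lemma}\label{l:space}
Under Assumption~\ref{a:lip}, the Piyavskii--Shubert algorithm is certified, and
\[
L\|x_i-x_j\|\ge\max\{\Delta(x_i),\,\xi_n\}
\qquad\text{whenever }1\le i<j\le n+1 .
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{a:lip}, each term of the minimum defining $\fh_n(\xs)$ is at least $f(\xs)$. Hence $\max\fh_n\ge f(\xs)$, which is the first claim. Since $i\le j-1\le n$,
\begin{equation}\label{e:chain}
f(x_i)+L\|x_i-x_j\|
\ge\fh_{j-1}(x_j)
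=\max\fh_{j-1}
\ge\max\fh_n
\ge\max\{f(\xs),\,f(x_i)+\xi_n\},
\end{equation}
where the last step also uses $f(\xs_n)\ge f(x_i)$. Subtracting $f(x_i)$ gives the second claim.
\end{proof}

The second lemma concerns only the scales.

\begin{lemma}\label{l:series}
For every $t>0$, we have $\displaystyle\sum_{k\in[m+1]:\ \e_k\ge t}\e_k^{-d}\le4t^{-d}$.
\end{lemma}

\begin{proof}
Each term is at most $t^{-d}$. The terms with $k<m$, listed from the largest, form a geometric progression of ratio $2^{-d}\le1/2$, so they add up to at most $2t^{-d}$. At most two terms remain.
\end{proof}

\subsection{Upper bounds}\label{s:upper}

We can already prove the main theorem, together with its non-certified version.

\begin{theorem}[{\cite[Theorems~3.6 and~3.5]{BCDG}}]\label{t:main}
Under Assumption~\ref{a:lip}, for every $\e\in(0,\e_0)$, the Piyavskii--Shubert algorithm satisfies:
\begin{enumerate}
\item[(a)] $\xi_n\le\e$ for all $n\ge\SC(f,\e)$;
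\item[(b)] $f(\xs)-f(\xs_n)\le\e$ for all $n\ge1+\SNC(f,\e)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $\xi_n>\e$. Then $\max\{\Delta,\xi_n\}>\e_k$ on $A_k$, for every $k\in[m+1]$. By Lemma~\ref{l:space}, the points $x_1,\dots,x_{n+1}$ are distinct, and those in $A_k$ form an $(\e_k/L)$-packing. Therefore $n+1\le\SC(f,\e)$.

(b) Suppose that $\Delta(\xs_n)>\e$. Then $\xi_n>\e$, so the same count applies, and none of $x_1,\dots,x_n$ lies in $A_{m+1}$. Therefore $n\le\SNC(f,\e)$.
\end{proof}

This proof never uses the triangle inequality. One may replace $L\|x-y\|$ by any bounded symmetric function $\ell(x,y)\ge0$ vanishing on the diagonal, in the assumption, the algorithm, $\e_0$, and the packings. Theorem~\ref{t:main} then holds with the same proof, provided the proxies attain their maxima. An example is $\ell(x,y)=L\|x-y\|^2$. For this choice, the estimate $|\fh_n(x)-\fh_n(y)|\le\ell(x,y)$, on which both spacing lemmas of \cite{BCDG} rest, is false in general.

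\subsection{Optimality}\label{s:opt}

To show that $\SC(f,\e)$ is nearly optimal, \cite{BCDG} quotes \cite[Theorem~2]{BCG}. That result is the statement below with the smaller factor $\frac1{4(1+m)}\bigl(\frac{1-\lambda}{128}\bigr)^d$. Zhao \cite{Zhao} recently obtained an integral lower bound without the logarithmic term $1+m$. We follow Zhao's strategy but count packing points, so that no regularity of $\cX$ is needed to reach $\SC(f,\e)$.

\begin{theorem}\label{t:lower}
Let $f$ be globally $\lambda L$-Lipschitz with $0\le\lambda<1$, and let $\e\in(0,\e_0)$. If a certified algorithm run on $f$ outputs $\xi_n\le\e$, then
\[
n\ge\frac18\Bigl(\frac{1-\lambda}{12}\Bigr)^d\,\SC(f,\e).
\]
\end{theorem}

\begin{proof}
Let $Z$ consist of the first $n$ queries and the $n$-th recommendation. The function $g(x):=\min_{z\in Z}\{f(z)+L\|z-x\|\}$ is $L$-Lipschitz and agrees with $f$ on $Z$. The first $n$ rounds are thus identical on $f$ and on $g$, whence $\max g\le g(\xs_n)+\e\le f(\xs)+\e$. This means that the balls $B(z,R_z/L)$, with $z\in Z$ and $R_z:=\Delta(z)+\e$, cover $\cX$.

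Fix one of these balls, $B=B(z,R/L)$, and suppose that it contains a point $p\in P_k$. Then $|\Delta(p)+\e-R|\le\lambda R$, while $\e_k\le\Delta(p)+\e\le3\e_k$ by \eqref{e:w}. Hence
\[
(1-\lambda)R/3\le\e_k\le2R .
\]
By the right inequality, the disjoint balls of radius $\e_k/(2L)$ around the points of $P_k\cap B$ lie in $B(z,2R/L)$. Comparing volumes gives $|P_k\cap B|\le(4R/\e_k)^d$. By the left inequality and Lemma~\ref{l:series}, $\sum_k|P_k\cap B|\le4\bigl(12/(1-\lambda)\bigr)^d$. Summing over the $|Z|\le2n$ balls gives the result.
\end{proof}

\subsection{Integral representation of \texorpdfstring{$\SC(f,\e)$}{the packing bound}}\label{s:integral}

We now compare $\SC(f,\e)$ with
\[
I:=\int_\cX\frac{\mathrm dx}{w(x)^d}
=\frac{\vol\{\Delta\le\e\}}{\e^d}+\int_{\{\Delta>\e\}}\frac{\mathrm dx}{\Delta(x)^d}.
\]
One direction requires the following condition on the domain, taken from \cite[Assumption~3.8]{BCDG}.

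\begin{assumption}\label{a:geom}
For some $\gamma\in(0,1]$, we have $\vol(B(x,r)\cap\cX)\ge\gamma vr^d$ whenever $x\in\cX$ and $0<r<\frac12\diam(\cX)$.
\end{assumption}

\begin{theorem}\label{t:integral}
Let $f$ be globally $L$-Lipschitz, let $\cX$ satisfy Assumption~\ref{a:geom}, and let $\e\in(0,\e_0)$. Then
\[
\frac{L^d}{v}\,I\le\SC(f,\e)\le\frac{4(5L)^d}{\gamma v}\,I .
\]
The left inequality requires only that $f$ be measurable and satisfy Assumption~\ref{a:lip}.
\end{theorem}

\begin{proof}
Since $P_k$ is maximal, the balls of radius $\e_k/L$ around its points cover $A_k$. By \eqref{e:w}, $\int_{A_k}w^{-d}\le\e_k^{-d}\vol(A_k)\le N_kv/L^d$. Summing over $k$ gives the left inequality.

The balls of radius $\e_k/(2L)<\frac12\diam(\cX)$ around the points of $P_k$ are disjoint. Since $w$ is $L$-Lipschitz, \eqref{e:w} gives $w\le2\e_k+\e_k/2$ on their intersections with $\cX$. By Assumption~\ref{a:geom},
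\[
N_k\,\gamma v\Bigl(\frac{\e_k}{2L}\Bigr)^d\le\vol\bigl\{x\in\cX:\e_k\ge\tfrac25w(x)\bigr\}.
\]
Divide by $\e_k^d$, sum over $k$, and apply Lemma~\ref{l:series} at each point $x$:
\[
\frac{\gamma v}{(2L)^d}\,\SC(f,\e)
\le\int_\cX\ \sum_{k\in[m+1]:\ \e_k\ge\frac25w(x)}\e_k^{-d}\ \mathrm dx
\le4\Bigl(\frac52\Bigr)^dI .\qedhere
\]
\end{proof}

This is \cite[Theorem~3.11]{BCDG}, with the same lower constant and with $4\cdot5^d$ in place of $\frac{15}8\cdot16^d$. Because $w\le\Delta+\e\le2w$, it also gives
\[
\frac{L^d}{v}\int_\cX\frac{\mathrm dx}{(\Delta(x)+\e)^d}
\le\SC(f,\e)\le
\frac{4(10L)^d}{\gamma v}\int_\cX\frac{\mathrm dx}{(\Delta(x)+\e)^d},
\]
which is \cite[Theorem~B.1]{BCDG} with $4\cdot10^d$ in place of $\frac{15}8\cdot32^d$. Both new constants are smaller for every $d\ge1$. Combined with Theorem~\ref{t:main}(a), the last display is the multivariate bound sought by Hansen et al.\ \cite{HJL}.

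\paragraph{Skipping the layers.}
A reader who wants only an integral bound on the number of evaluations can get it directly from Lemma~\ref{l:space}, by a disjoint-ball argument in the manner of \cite{Rup,OL}. Keep the assumptions of Theorem~\ref{t:integral} and suppose that $\xi_n>\e$. For $i<j\le n+1$, the lemma gives $w(x_i)\le L\|x_i-x_j\|$, and therefore $w(x_j)\le2L\|x_i-x_j\|$. So the $n+1$ balls $B(x_i,w(x_i)/(3L))$ have disjoint interiors. Their radii are at most $\frac13\diam(\cX)$, and $w\le\frac43w(x_i)$ on the part of the $i$-th ball that lies in $\cX$. Each ball thus contributes at least $\gamma v/(4L)^d$ to $I$, which yields
\[
n+1\le\frac{(4L)^d}{\gamma v}\,I .
\]

\section{Robustness}\label{s:robust}

The chain \eqref{e:chain} also handles the approximate algorithm of \cite[Section~4]{BCDG}, for which $\cX$ need only be bounded. This algorithm observes values $y_i$ with $|y_i-f(x_i)|\le\alpha$, and uses them in place of $f(x_i)$ to define $\fh_n$ and $\xs_n$. Given a tolerance $\eta\ge0$, it picks any $x_{n+1}$ with $\fh_n(x_{n+1})\ge\sup\fh_n-\eta$ and outputs
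\[
\xi_n:=\fh_n(x_{n+1})-\max_{i\in[n]}y_i+\beta,\qquad\text{where }\beta:=2\alpha+\eta .
\]
Define $A'_k$ like $A_k$, with $\Delta-\beta$ in place of $\Delta$, and let $S':=\sum_{k=1}^m\cN(A'_k,\e_k/L)$.

\begin{theorem}\label{t:robust}
Under Assumption~\ref{a:lip}, for all $\e\in(0,\e_0)$ and $\delta>0$, the approximate algorithm satisfies:
\begin{enumerate}
\item[(a)] $\xi_n\le\delta+2\alpha+2\eta$ for all $n\ge S'+\cN(A'_{m+1},\delta/L)$;
\item[(b)] $f(\xs)-f(\xs_n)\le\e+4\alpha+\eta$ for all $n\ge1+S'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i<j\le n+1$. As in \eqref{e:chain}, $y_i+L\|x_i-x_j\|\ge\sup\fh_n-\eta$. Evaluating $\fh_n$ at $\xs$ and at $x_{n+1}$ shows that $\sup\fh_n\ge\max\{f(\xs)-\alpha,\ y_i+\xi_n-\beta\}$. Hence
\[
L\|x_i-x_j\|\ge\max\{\Delta(x_i)-\beta,\ \xi_n-\beta-\eta\}.
\]
By the first term, at most $S'$ of the first $n+1$ queries fall outside $A'_{m+1}$. If $\xi_n>\delta+\beta+\eta$, then by the second term at most $\cN(A'_{m+1},\delta/L)$ fall inside it, which proves (a). If $n>S'$, then some $i\le n$ has $\Delta(x_i)\le\e+\beta$. Since $f(\xs_n)\ge f(x_i)-2\alpha$, this proves (b).
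\end{proof}

Part (b) is \cite[Theorem~4.1]{BCDG}. When $\eta=0$, part (a) with $\delta=\e$ is \cite[Theorem~4.2]{BCDG}. When $\eta>0$, that theorem asserts more, namely $\xi_n\le\e+2\alpha+\eta$ for all $n\ge S'+\cN(A'_{m+1},(\e+\eta)/L)$. This stronger assertion fails as printed. Take $\cX=[0,1]$, $f=0$, $L=1$, $\alpha=0$, $\e=\eta=\frac12$, $x_1=0$, and $x_2=1$. The threshold on $n$ equals $1$, yet $\xi_1=\frac32>1=\e+2\alpha+\eta$.

\section{Related works}\label{s:related}

We close by comparing our arguments with earlier ones and crediting what we have borrowed.

\paragraph{Packing bounds.}
Theorem~\ref{t:main} is due to Bouttier et al.\ \cite{BCDG}, whose proof is the simplest earlier one that we know. The idea that gaps and certificates both keep queries apart is also theirs: Lemma~\ref{l:space} merges the conclusions of their Lemmas~3.3 and~3.4, and only its derivation differs. Counting well-separated points layer by layer goes back at least to Kleinberg et al.\ \cite{KSU}. Munos \cite{Mun} analyzed the DOO algorithm without a triangle inequality, using a fixed hierarchical partition.

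\paragraph{Relationship with Ozaki and Liu \cite{OL}.}
For globally Lipschitz functions on the cube, these authors prove that $\Delta(x_i)+\Delta(x_j)\le3L\|x_i-x_j\|$ for $i\ne j$. They then bound the worst-case cumulative regret by placing disjoint cubes around the queries. Their inequality does not involve the certificate. The last paragraph of Section~\ref{s:integral} uses the same disjointness, with $w$ in place of $\Delta$.

\paragraph{Integral bounds.}
The one-dimensional bound is due to Hansen et al.\ \cite{HJL}. The comparison between $\SC(f,\e)$ and the integral was found by Bachoc et al.\ \cite{BCG} and sharpened in \cite{BCDG}, in both cases through a lemma on overlapping layers. Related bounds hold for multi-fidelity optimization \cite{dMG} and for stochastic bandits \cite{PP}. The volume estimates for packings in the proof of Theorem~\ref{t:integral} are classical, and are also used in \cite{BCG,BCDG}. Summing a geometric series under an integral is likewise a standard device. Our observation is that it makes the lemma on overlapping layers unnecessary. Counting points by integrating the inverse $d$-th power of a Lipschitz spacing function is familiar from Ruppert's analysis of planar mesh refinement \cite{Rup}.

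\paragraph{Lower bounds.}
Bachoc et al.\ \cite{BCG} keep only the largest term of $\SC(f,\e)$, which costs a logarithm. Zhao \cite[Lemma~1 and Theorem~3]{Zhao} avoids this loss by showing that the ball ruled out by one query has bounded mass under the density $(\Delta+\e)^{-d}$. Theorem~\ref{t:lower} transfers this idea to the packings $P_k$. Zhao's bound has a better dependence on $\lambda$, and extends to randomized algorithms.

\end{document}
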